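# Minimum weight and the advantage of cables over bars in free-layout truss design with stress constraints and stochastic loads

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimum weight design of elastic trusses of free layout in two or three dimensions, within the small displacement theory. The supports and a stochastic load act at $n$ given joints, and the stress in each member is bounded either in expectation or almost surely. We ask how much weight is saved by admitting cables made of the same material as the bars. When the designer chooses the initial slacks, the infimal weight is shown to equal the value of a convex problem in which compatibility plays no role. For almost sure constraints, this is the plastic design weight. For constraints in expectation, it is the mean of the Michell weights of the individual loads. If no support is redundant, bars alone need at most $C\log n$ times this weight. The order $\log n$ is attained in both models, even by cables without slack. For constraints in expectation and loads confined to a two-dimensional space, the largest possible ratio is $4/3$.

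## 1 Introduction

### 1.1 Motivation

A cable is a bar that cannot carry compression. If the two are made of the same material, there seems to be no reason to prefer the cable. Replacing it by a bar can only lower the minimal complementary energy. Moreover, for a single load the stress-constrained minimum weight on a given ground structure is attained by a statically determinate truss of bars [DGG64].

Patriksson and Petersson [PaP02] combined slack cables with stochastic loads. In their Section 4.2.1 they pose two minimum weight models: one bounds the expected absolute stress in each member, and the other bounds the stress for every event. For the second model, with a discretized sample space, they prove the existence of solutions and validate an $\varepsilon$-perturbation; see also [EPP03]. In these works the cables and their slacks are data. We ask *whether a designer who faces a stochastic load should want cables, and how much they can save.*

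The reason to expect a saving is superposition. The forces in a truss of bars depend linearly on the load, so efficient responses to some loads can force inefficient responses to others. Cables remove this restriction. We show that they remove the whole cost of elastic behavior, and we determine how large that cost can be.

### 1.2 Scope

The layout is free in the sense of Michell [Mic04]: only the loaded and supported joints are given, and any finite number of further joints and members may be used. Members may cross, displacements are infinitesimal, and buckling is ignored. As in the topology case of [PaP02], a design may contain mechanisms as long as it carries the loads. Rigid contact is not considered.

Plastic design for several loads is classical [Hem73] and gives a lower bound for elastic design. Our constructions start from the synthesis of trusses with a given stiffness matrix, due to Camar-Eddine and Seppecher [CaS03] and to Guevara Vasquez, Milton and Onofrei [GMO11]. Bouchitté et al. [BMMS19] superpose cable webs that each carry a single load, in order to prescribe the cone of loads that can be carried. Milton and Camar-Eddine [MiC18] guide a single stress field by thin walls of small volume. Here we need to guide a whole nonlinear family of force distributions by members of negligible weight.

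The gap between linear and arbitrary responses is familiar in robust optimization, where it can grow like a power of the dimension [BeG12]. In robust network design it has order $\log n$. The upper bound, which uses the random trees of [FRT04], is reported in [Che07]; the lower bound of [GOS11] uses expander graphs. Our upper bound adapts the network argument to moments and to freely placed joints. Our lower bound uses a plane lattice and holds against all layouts. Its logarithmic test fields are of the kind used to disprove maximum norm estimates for differential operators, cf. [dLM64].

### 1.3 Preview

Stresses are measured in the $L^p$ norm over the sample space, so that $p=1$ and $p=\infty$ are the two models of [PaP02]. The main results are the following.

- With cables and freely chosen slacks, the infimal weight equals the static lower bound for every $p$ (Theorem 4.1). For $p=1$, nothing would therefore be gained, on average, by learning the load before designing the structure.
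- For $p=\infty$, cables without slack come within the factor $3\sqrt3/2$ of this bound. They reach it if the load has a nonzero deterministic component (Theorem 4.2), but not in general (Section 4.5).
- With $n$ given joints and $r$ redundant support reactions, bars alone need at most $C(1+\sqrt r)\log n$ times the bound (Theorem 5.1). For $r=0$ and $p\in\{1,\infty\}$, the order $\log n$ is sharp (Theorem 5.2).
- Cables save nothing for $p=2$. For $p=1$ and loads in a two-dimensional space, they save at most a quarter of the weight, and this is sharp (Theorem 5.3).

Section 2 states the equilibrium problem, and Section 3 contains the basic construction. Section 4 determines the minimum weights, which are compared in Section 5. Section 6 lists some open questions.

## 2 The equilibrium problem

### 2.1 Loads and force states

Let $d\in\{2,3\}$. A *load* is a finitely supported map $h:\mathbb R^d\to\mathbb R^d$, and $F\delta_a$ denotes the force $F$ at the point $a$. The work of $h$ on a displacement field $u$ is $\langle h,u\rangle=\sum_a h(a)^Tu(a)$. A load is *balanced* if its resultant force and moment vanish.

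A *member* is a pair $i=\{a,b\}$ of distinct points, called its joints. Its length is $L_i$, and its strain is $\langle B_i,u\rangle$, where

$$B_i:=\frac{b-a}{L_i^2}\,(\delta_b-\delta_a).$$

A *force state* $s$ assigns to finitely many members a number $s_i$, the tensile force times the length. We use this scaling for cables as well as bars. We write

$$\partial s:=\sum_i s_iB_i,\qquad |s|_1:=\sum_i|s_i|.$$

The load $\partial s$ is balanced, and

$$\sum_i s_i=\langle\partial s,\mathrm{id}\rangle .\tag{1}$$

Fix a set $Z$ of $n\ge2$ *terminals*, at which all external loads and supports act. Some displacement components of the terminals may be prescribed to be zero, and $\mathcal R$ is the space of the corresponding reactions. The state $s$ *carries* the load $h$ if $\partial s-h\in\mathcal R$.

Let $V$ be the finite-dimensional space of loads on $Z$ that are carried by some state, taken modulo $\mathcal R$. The number $r$ of *redundant reactions* is the dimension of the space of balanced elements of $\mathcal R$. Thus $r=0$ if the supports are absent or statically determinate.

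The *Michell weight* of $h\in V$ is

$$M(h):=\inf\{\,|s|_1 \mid s\text{ carries }h\,\}.$$

This is a norm. Indeed, for $h\ne0$ there is a Lipschitz field $u$ that satisfies the support conditions and has $\langle h,u\rangle\neq0$, and $|\langle h,u\rangle|\le \mathrm{Lip}(u)|s|_1$ whenever $s$ carries $h$.

### 2.2 Minimum complementary energy

A *design* consists of a finite set $G$ of members with volumes $x_i>0$, a subset $\mathcal J\subset G$ of cables, and slacks $g_j\ge0$ per unit length for $j\in\mathcal J$. Young's modulus, the density and the allowable stress are the same in all members and are normalized to one. Following [PaP02, Section 2.4.1], the equilibrium forces under the load $h$ solve

$$(\mathcal C)(h)\quad\begin{cases}\displaystyle\min_{s\in\mathbb R^G}\ \ \frac12\sum_{i\in G}\frac{s_i^2}{x_i}+\sum_{j\in\mathcal J}g_js_j,\\[2mm] \text{s.t.}\quad s\text{ carries }h,\qquad s_j\ge0,\quad j\in\mathcal J.\end{cases}$$

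When this problem is feasible, its solution $s(h)$ is unique and piecewise affine in $h$. If there are no cables, it is linear in $h$. The stress in member $i$ is $s_i(h)/x_i$.

## 3 Trusses with prescribed force states

We use the following result from [GMO11]; the case $d=3$ goes back to [CaS03]. *Let $Y\subset\mathbb R^d$ be finite. Every symmetric positive semidefinite matrix whose columns are balanced loads on $Y$ is the stiffness matrix, condensed to $Y$, of an unsupported truss of bars whose joints include $Y$.*

**Lemma 3.1** (A truss that carries only one load). *Let $q\neq0$ be a load on a finite set $Y$ that does no work on affine fields. Then there are a finite set $H$ of members, each with a joint outside $Y$, and a state $t$ on $H$ with $\partial t=q$. The state $t$ has a positive entry, and every state on $H$ whose load vanishes outside $Y$ is a multiple of $t$.*

**Proof.** Take a truss with condensed stiffness matrix $qq^T$. The loads on $Y$ that it carries form the range of this matrix, that is, they are the multiples of $q$. Among its states with load $q$, choose one, $t$, with minimal support $H$. The loads $B_i$, $i\in H$, are then linearly independent, which gives the last assertion.

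By (1), the entries of $t$ sum to zero, so one of them is positive. If a member of $H$ had both joints in $Y$, the unit state on it would be a multiple of $t$, although its entries sum to one. ■

The next result restricts the force states of a truss to a prescribed span, at almost no cost. The idea is to put a small kink in each member. A kinked member needs a transverse force which is proportional to its own force but much smaller, and light auxiliary trusses decide which transverse forces are available.

A *splitting* is a linear map $J$ from states on $G$ to states on another member set $\hat G$ of the following form. It replaces each entry $v_i$ by entries $\tau_iv_i$ and $(1-\tau_i)v_i$ on two members reserved for $i$, where $0<\tau_i<1$, and it puts zero on all other members.

**Theorem 3.1** (Prescribed force states). *Let $v^1,\dots,v^K$ be nonzero states on a finite set $G$, with loads vanishing outside $Z$, and let $\eta>0$. Then there are a finite member set $\hat G$, a splitting $J$, and states $\hat v^1,\dots,\hat v^K$ on $\hat G$ such that:*

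*(a) $\partial\hat v^k=\partial v^k$ and $|\hat v^k-Jv^k|_1\le\eta$ for all $k$;*

*(b) every state on $\hat G$ whose load vanishes outside $Z$ is a linear combination of the $\hat v^k$;*

*(c) there are members $j_1,\dots,j_K$, not used by $J$, with $\hat v^k_{j_k}>0$ and $\hat v^l_{j_k}=0$ for $l\ne k$.*

**Proof.** On each member $i=\{a,b\}$ of $G$ choose an interior point $o_i=(1-\tau_i)a+\tau_ib$. We take these points distinct from each other, from the terminals and from the joints of $G$. Choose a unit vector $\nu_i\perp b-a$ and set

$$q_i:=\frac{\nu_i}{\tau_i(1-\tau_i)L_i^2}\big(\delta_{o_i}-(1-\tau_i)\delta_a-\tau_i\delta_b\big).$$

This load does no work on affine fields.

Let $Y_1$ consist of $Z$, the joints of $G$ and the points $o_i$. For $k=1,\dots,K$ in turn, apply Lemma 3.1 to $Y_k$ and the nonzero load $-\sum_iv^k_iq_i$. This gives $H_k$ and $t^k$, and we obtain $Y_{k+1}$ by adding the joints of $H_k$ to $Y_k$. The sets $H_k$ are disjoint.

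For small $\varepsilon>0$ the points $o_i+\varepsilon\nu_i$ are distinct and lie outside $Y_{K+1}$. Replace member $i$ by three members joining $o_i+\varepsilon\nu_i$ to $a$, $b$ and $o_i$. Their directions span a plane, so the states on them that are in equilibrium at the common joint are the multiples of one state $\theta^i$. We take its entries to be

$$\tau_i+\frac{\varepsilon^2}{\tau_iL_i^2},\qquad 1-\tau_i+\frac{\varepsilon^2}{(1-\tau_i)L_i^2},\qquad-\frac{\varepsilon^2}{\tau_i(1-\tau_i)L_i^2}.$$

Direct substitution gives $\partial\theta^i=B_i+\varepsilon q_i$. The first two of the three members are those reserved for $i$ by $J$.

Let $\hat G$ consist of these triples and the sets $H_k$, and put

$$\hat v^k:=\sum_iv^k_i\theta^i+\varepsilon t^k .$$

Since $t^k$ does not depend on $\varepsilon$, (a) holds for small $\varepsilon$. For (c), let $j_k\in H_k$ be a member on which $t^k$ is positive.

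To prove (b), consider a state on $\hat G$ whose load vanishes outside $Z$. Equilibrium at the kinks shows that it equals $\sum_i\mu_i\theta^i$ on the triples. Equilibrium at the joints in $Y_{K+1}\setminus Y_K$ shows that it equals $\varepsilon\lambda_Kt^K$ on $H_K$ for some $\lambda_K$. The load of this part vanishes outside $Y_1$, so the argument can be repeated for $H_{K-1},\dots,H_1$. Finally, equilibrium at $o_i$ gives $\mu_i=\sum_k\lambda_kv_i^k$. Hence the state is $\sum_k\lambda_k\hat v^k$. ■

## 4 The stress-constrained minimum weight problem

### 4.1 The design optimization model

Let $1\le p\le\infty$. Let $f$ be a $V$-valued random variable in $L^p$ on a probability space $(\Omega,\mathcal A,P)$, and write $\|\cdot\|_p$ for the norm of $L^p(P)$. We consider

$$(\mathcal W_p)\quad\begin{cases}\displaystyle\inf_{(G,\mathcal J,x,g)}\ \ \sum_{i\in G}x_i,\\[2mm] \text{s.t.}\quad s(f)\text{ solves }(\mathcal C)(f)\text{ almost surely},\qquad\|s_i(f)\|_p\le x_i,\quad i\in G.\end{cases}$$

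Its value is denoted by $W_p^{\rm cab}$. We write $W^0_p$ for the value when all slacks must be zero, and $W_p^{\rm bar}$ for the value when cables are excluded.

A *rule* is a random state $s$, on a fixed finite member set, which carries $f$ almost surely. Its cost is $w_p(s):=\sum_i\|s_i\|_p$. The *static bound* $W_p^{\rm st}$ is the infimum of this convex cost over all rules. For $p=\infty$ it is the plastic design weight. The equilibrium forces of a feasible design form a rule, so

$$W_p^{\rm st}\le W_p^{\rm cab}\le W_p^0\le W_p^{\rm bar}.\tag{2}$$

A splitting preserves $w_p$. Therefore Theorem 3.1(a) gives, for random coefficients $\lambda_k$,

$$w_p\Big(\sum_k\lambda_k\hat v^k\Big)\le w_p\Big(\sum_k\lambda_kv^k\Big)+\eta\sum_k\|\lambda_k\|_p.\tag{3}$$

**Lemma 4.1** (The static bound for expected stresses). $W_1^{\rm st}=E[M(f)]$.

**Proof.** Every rule has $w_1(s)=E|s|_1\ge E[M(f)]$. Conversely, choose finitely many $h^k\in V$ with $M(h^k)<1+\varepsilon$ whose convex hull contains the unit ball of $M$. Let $v^k$ carry $h^k$, with $|v^k|_1\le1+\varepsilon$. Write $f=\sum_k\lambda_kh^k$ with measurable $\lambda_k\ge0$ and $\sum_k\lambda_k\le M(f)$. The rule $\sum_k\lambda_kv^k$ costs at most $(1+\varepsilon)E[M(f)]$. ■

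### 4.2 Trusses of bars

A rule is *linear* if it has the form $Tf$, where $T$ is a linear map such that $Th$ carries $h$ for every $h\in V$. It suffices to define $T$ on a subspace that contains $f$ almost surely, since it can then be extended along a basis.

**Lemma 4.2** (Bars and linear rules). *$W_p^{\rm bar}$ is the infimal cost of a linear rule.*

**Proof.** The equilibrium forces of a feasible truss of bars form a linear rule whose cost is at most the weight.

Conversely, given $T$, apply Theorem 3.1 to $v^k=Th^k$, where the $h^k$ form a basis of $V$. The only state on $\hat G$ that carries $f=\sum_k\lambda_kh^k$ is $\sum_k\lambda_k\hat v^k$, so it is the equilibrium state for all volumes. Choose volumes slightly above the $L^p$ norms of its entries, and use (3). ■

### 4.3 Cable suspended trusses

**Theorem 4.1** (Cables attain the static bound). *For every $p\in[1,\infty]$ we have $W_p^{\rm cab}=W_p^{\rm st}$. In particular,*

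$$W_1^{\rm cab}=E[M(f)].$$

*There is a minimizing sequence in which the total volume of the cables tends to zero.*

**Proof.** We may assume that $f$ is not almost surely zero. Let $s$ be a rule of finite cost $w$ on a set $G$, and let $\varepsilon>0$. After discarding idle members, $y_i:=\|s_i\|_p>0$ for all $i\in G$. We first replace $s$ by the solution of a linear program, and then build a structure that solves this program.

Define a norm on $\mathbb R^G$ by

$$N(v):=w^{1-1/p}\Big(\sum_iy_i\,|v_i/y_i|^p\Big)^{1/p},$$

read as $w\max_i|v_i|/y_i$ for $p=\infty$. By the definition of $y_i$ and Hölder's inequality,

$$\|N(s)\|_p=w,\qquad w_p(s')\le\|N(s')\|_p\quad\text{for every random state }s'\text{ on }G.\tag{4}$$

Let $X$ be the space of states on $G$ whose loads vanish outside $Z$. Choose nonzero $v^1,\dots,v^K\in X$ with $N(v^k)\le1+\varepsilon$ whose convex hull contains the unit ball of $(X,N)$. Let $A\lambda\in V$ be the load carried by $\sum_k\lambda_kv^k$.

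The nonzero vectors of minimal support in $\ker A$ are called elementary, and up to scaling there are finitely many of them. We can therefore choose $c\in[1,1+\varepsilon]^K$ and $\kappa>0$ such that $|c^T\mu|\ge\kappa|\mu|_1$ for all elementary $\mu$. Let $\lambda^*$ solve

$$\min\{\,c^T\lambda\mid A\lambda=f,\ \lambda\ge0\,\}.\tag{5}$$

For feasible $\lambda$, the difference $\lambda-\lambda^*$ is a sum of elementary vectors $\mu$ that conform to it in sign [Roc69]. Each $\lambda^*+\mu$ is feasible, so $c^T\mu\ge0$. Summing, we obtain

$$c^T(\lambda-\lambda^*)\ge\kappa|\lambda-\lambda^*|_1.\tag{6}$$

Thus $\lambda^*$ is unique. It is a basic solution, and hence piecewise linear in $f$, with $|\lambda^*|_1\le CM(f)$.

By the choice of the $v^k$, we have $c^T\lambda^*\le(1+\varepsilon)N(s)$, and so $N(\sum_k\lambda_k^*v^k)\le(1+\varepsilon)^2N(s)$. Apply Theorem 3.1 and put $s^*:=\sum_k\lambda^*_k\hat v^k$. By (3) and (4), $w_p(s^*)<(1+\varepsilon)^3w$ for small $\eta$. Choose volumes

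$$x_i>\|s_i^*\|_p\quad(i\in\hat G),\qquad\sum_ix_i\le(1+\varepsilon)^3w .$$

Let the members $j_k$ be cables, with slacks $g_{j_k}=\gamma c_k/\hat v^k_{j_k}$, where $\gamma>0$, and let all other members be bars. By Theorem 3.1(b) and (c), the problem $(\mathcal C)(f)$ becomes

$$\min\{\,Q(\lambda)+\gamma c^T\lambda\mid A\lambda=f,\ \lambda\ge0\,\},$$

where $Q$ is a positive definite quadratic form independent of $\gamma$. This is a perturbation of (5) of the type studied in [MaM79]. Its solution $\lambda^\gamma$ satisfies, by (6), optimality and the convexity of $Q$,

$$\gamma\kappa|\lambda^\gamma-\lambda^*|_1\le Q(\lambda^*)-Q(\lambda^\gamma)\le C'M(f)\,|\lambda^\gamma-\lambda^*|_1 .$$

It follows that $Q(\lambda^\gamma)\le Q(\lambda^*)$, and that $\lambda^\gamma=\lambda^*$ whenever $C'M(f)<\gamma\kappa$. Hence $\lambda^\gamma\to\lambda^*$ in $L^p$ as $\gamma\to\infty$: by dominated convergence if $p<\infty$, and with eventual equality if $p=\infty$. The design is therefore feasible for large $\gamma$. Together with (2) and Lemma 4.1, this proves both formulas.

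Finally, $\|s^*_{j_k}\|_p\le\eta\|\lambda_k^*\|_p$, so the cable volumes can be made arbitrarily small. ■

### 4.4 Cables without slack

The slacks above supply a linear cost without storing energy. In the worst-case model they can be replaced by one additional elastic part, at a bounded price.

**Theorem 4.2** (Zero slacks). *We have $W^0_\infty\le\frac{3\sqrt3}{2}W_\infty^{\rm st}$. If some linear functional $\varphi$ on $V$ satisfies $\varphi(f)=1$ almost surely, then $W^0_\infty=W^{\rm st}_\infty$.*

The last condition holds for the crane of [PaP02, Section 4.1.2], where a fixed vertical weight is combined with a random horizontal wind force.

**Proof.** Take $s,w,y,X$ as in the previous proof. Almost surely, $s$ lies in the polytope $\Pi:=\{v\in X\mid |v_i|\le y_i\text{ for all }i\}$.

The sides and diagonals of a square, chosen outside $G$, support a state $\zeta$ with $\partial\zeta=0$ and $|\zeta|_1=w/2$. Apply Theorem 3.1 to the states obtained by adding $\zeta$ to the vertices of $\Pi$. Let the $j_k$ be cables without slack, set $x_i:=\max_k|\hat v_i^k|$, and omit members with $x_i=0$. Then

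$$\sum_ix_i\le\tfrac32w+K\eta .$$

Every feasible state has the form $s'=\sum_k\lambda_k\hat v^k$ with $\lambda\ge0$, and satisfies $|s_i'|\le tx_i$, where $t:=\sum_k\lambda_k$. Almost surely, some state with $t=1$ carries $f$. The equilibrium state consequently has $\sum_i(s'_i)^2/x_i\le\sum_ix_i$.

On each of the twelve members where $J\zeta\ne0$, all the numbers $\hat v^k_i$ are within $\eta$ of $(J\zeta)_i$. There we have $(s_i')^2/x_i\ge t^2(|(J\zeta)_i|-3\eta)$. Thus, in equilibrium,

$$t^2\big(\tfrac12w-36\eta\big)\le\tfrac32w+K\eta ,$$

which gives $t\le\sqrt3+O(\eta)$, uniformly in the event. Multiply all volumes by this bound. As the slacks vanish, the forces do not change, and we obtain a feasible design of weight at most $\frac{3\sqrt3}2w+O(\eta)$.

For the second assertion, omit $\zeta$ and use the vertices of the section of $\Pi$ on which the carried load satisfies $\varphi=1$. Every state that carries $f$ then has $t=1$, and $\sum_ix_i\le w+K\eta$. ■

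### 4.5 Example: Three members in a row

Let the terminals be $0,e_1,2e_1,3e_1$, with the two outer ones pinned. Let $B_1,B_2,B_3$ correspond to the three unit segments between them. Then $B_1+B_2+B_3\in\mathcal R$.

To compare arbitrary layouts, set $u_k(a):=\min\{\max\{a_1-k+1,0\},1\}\,e_1$ and $\alpha_{ik}:=\langle B_i,u_k\rangle$ for $k=1,2,3$. Every member $i$ in $\mathbb R^d$ has $\alpha_{ik}\ge0$ and $\sum_k\alpha_{ik}\le1$. The three fields agree at the pins. Hence, if $s$ carries $\sum_k\sigma_kB_k$, there is a number $t$ with

$$\sum_is_i\alpha_{ik}=\sigma_k+t,\qquad k=1,2,3.\tag{7}$$

*Cables can be lighter than bars.* Let $p=1$, and let $f$ be $B_1$, $B_2$ or $B_3$ with equal probabilities. Use three cables of volume $1/3$ without slack. The feasible states under $B_j$ are obtained from the unit state on cable $j$ by adding a nonnegative multiple of $(1,1,1)$. The energy is least when this multiple is zero, so $W_1^0\le1$.

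For a linear rule, $\sum_jTB_j=0$, so the three corresponding numbers in (7) satisfy $t_1+t_2+t_3=-1$. Therefore

$$\sum_j|TB_j|_1\ge\sum_j\big(|1+t_j|+2|t_j|\big)\ge3+\sum_j|t_j|\ge4 ,$$

and $W_1^{\rm bar}\ge4/3$.

*Slack can be necessary.* Let $p=\infty$, and let $\sigma^j\in\mathbb R^3$ have the entry $-1$ in position $j$ and $1$ elsewhere. Let $f$ take the six values $\pm\sum_k\sigma^j_kB_k$ with positive probabilities. Clearly $W_\infty^{\rm st}\le3$. We show that $W^0_\infty\ge3.02$.

Consider a feasible design without slack, with weight $3+\epsilon$ and equilibrium states $s^{j\pm}$. By (7), any two of the numbers $X_k:=\sum_ix_i\alpha_{ik}$ sum to at least $2$. It follows that $3\le\sum_kX_k\le3+\epsilon$ and $X_k\le1+\epsilon$. In turn, $|t|\le\epsilon$ in (7) for each of the six states.

Use the inner product $(s,s')_x:=\sum_is_is_i'/x_i$, and put $\xi^j_i:=x_i\sum_k\sigma_k^j\alpha_{ik}$. Both $s^{j\pm}$ and $\xi^j$ have squared norm at most $3+\epsilon$, while $(s^{j\pm},\pm\xi^j)_x\ge3-\epsilon$. Thus $|s^{j\pm}\mp\xi^j|_x\le2\sqrt\epsilon$. For $\zeta^\pm:=\sum_js^{j\pm}$ and $\xi:=\sum_j\xi^j$ we obtain

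$$|\zeta^\pm\mp\xi|_x\le6\sqrt\epsilon,\qquad|\xi|_x\ge3/\sqrt{3+\epsilon},$$

the latter because $\sum_i\xi_i=\sum_kX_k\ge3$.

The state $\zeta^-$ carries the zero load and is nonnegative in the cables. It is therefore a feasible direction at each $s^{j+}$, and optimality gives $(\zeta^+,\zeta^-)_x\ge0$. Hence

$$2|\xi|_x-12\sqrt\epsilon\le|\zeta^+-\zeta^-|_x\le|\zeta^++\zeta^-|_x\le12\sqrt\epsilon .$$

This yields $\epsilon(3+\epsilon)\ge1/16$, so $\epsilon>0.02$.

## 5 The advantage of cables over bars

In this section, $C$ and $c_0$ denote positive absolute constants whose values may change from line to line.

### 5.1 A logarithmic upper bound

**Lemma 5.1** (Local equilibration). *For each ball of radius $\rho$ there is a linear map $\Gamma$, from the balanced loads in the ball to force states, with $\partial\Gamma h=h$ and $|\Gamma h|_1\le C\rho\sum_a|h(a)|$.*

**Proof.** By scaling, consider the unit ball. For $|a|\le1$, the vectors $4e_1-a,\dots,4e_d-a$ form a uniformly well-conditioned basis. Members from $a$ to the points $4e_k$ therefore transfer the force $h(a)$ to these points at a cost of at most $C|h(a)|$. The resulting load is balanced, and it is carried uniquely by the edges of the simplex with vertices $0,4e_1,\dots,4e_d$. ■

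**Theorem 5.1** (Upper bound on the advantage). *For all terminal positions, all $p\in[1,\infty]$ and all $f\in L^p$,*

$$W_p^{\rm bar}\le C(1+\sqrt r)(\log n)\,W_p^{\rm cab}.$$

**Proof.** We construct a random linear map $U$ from loads to states such that

$$\partial Uh=h\ \text{ for balanced }h\text{ on }Z,\qquad E|UB_i|_1\le C\log n\ \text{ for every member }i.\tag{8}$$

This randomness is auxiliary and unrelated to $f$. The map moves every force through a sequence of simplices of increasing size.

Choose a linear map $H$ that replaces any load by a load on $\{0,e_1,\dots,e_d\}$ with the same resultant force and moment. We can arrange that $H$ depends only on these resultants and leaves forces at the origin unchanged. Let $H_{z,\rho}$ be its translated and scaled version on $\{z,z+\rho e_1,\dots,z+\rho e_d\}$.

For $|z-z'|\le3\rho$, Lemma 5.1 for the ball of radius $5\rho$ about $z$ gives a linear map

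$$S_{z,z',\rho}:=\Gamma\circ(H_{z,\rho}-H_{z',2\rho}).$$

It vanishes on balanced loads, and

$$|S_{z,z',\rho}(F\delta_a)|_1\le C\rho|F|\qquad\text{if }|a-z|\le\rho\text{ and }|a-z'|\le2\rho.\tag{9}$$

As in [FRT04], order the terminals uniformly at random, and independently choose $\beta\in[1,2)$ with density $1/(\beta\ln2)$. Put $\rho_k:=\beta2^k$. Let $c_k(a)$ be the first terminal within distance $\rho_k$ of the point $a$, and let $c_k(a)=\emptyset$ if there is none. Fix integers $k_0<k_1$ such that $2^{k_0+1}$ is smaller than all distances between terminals and $2^{k_1}\ge\operatorname{diam}Z$. Define

$$U(F\delta_a):=\sum_{k_0\le k<k_1,\ c_k(a)\ne\emptyset}S_{c_k(a),c_{k+1}(a),\rho_k}(F\delta_a),$$

and extend $U$ linearly.

If $a\in Z$, then $c_{k_0}(a)=a$, and $c_{k_1}(a)$ is the first terminal $z^*$. The loads of the terms telescope to $F\delta_a-H_{z^*,\rho_{k_1}}(F\delta_a)$. Since $H_{z^*,\rho_{k_1}}$ vanishes on balanced loads, the first part of (8) follows.

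Next let $i=\{a,b\}$ be any member. The load $B_i$ is balanced and consists of two forces of size $1/L_i$. Its terms at level $k$ cancel if $c_k$ and $c_{k+1}$ each agree at $a$ and $b$. By (9),

$$|UB_i|_1\le\frac C{L_i}\sum_{k=k_0}^{k_1}\rho_k\,\mathbf 1[c_k(a)\ne c_k(b)].\tag{10}$$

Number the terminals so that $m_l:=\min\{|z_l-a|,|z_l-b|\}$ is nondecreasing in $l$. Suppose that $c_k(a)\ne c_k(b)$, and let $z_l$ be the first terminal in the random order with $m_l\le\rho_k$. It is within distance $\rho_k$ of only one of $a$ and $b$, so $m_l\le\rho_k<m_l+L_i$. Moreover, $z_l$ precedes $z_1,\dots,z_{l-1}$, an event that has probability $1/l$ and is independent of $\beta$. Since

$$E\sum_{k\in\mathbb Z}\rho_k\,\mathbf 1[m_l\le\rho_k<m_l+L_i]=\frac{L_i}{\ln2},$$

the right-hand side of (10) has mean at most $C\sum_{l\le n}1/l$. This proves (8).

Now let $s$ be a rule on a finite set $G$. We first make the reactions linear in the load. Give the space $\partial(\mathbb R^G)$ the quotient norm of $|\cdot|_1$. Its intersection with $\mathcal R$ has dimension at most $r$. By the Kadec–Snobar theorem [KaS71], any subspace of dimension at most $r$ is the range of a projection of norm at most $\sqrt r$. Let $Q$ be such a projection onto this intersection.

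For $i\in G$, choose $\sigma^i\in\mathbb R^G$ with $\partial\sigma^i=(I-Q)B_i$ and $|\sigma^i|_1\le1+\sqrt r$. The rule $s':=\sum_is_i\sigma^i$ then satisfies

$$w_p(s')\le(1+\sqrt r)\,w_p(s).$$

If $v\in\mathbb R^G$ carries $h\in V$, then $(I-Q)\partial v$ is a balanced load on $Z$ that represents $h$ and is independent of the choice of $v$. Hence $Th:=U(I-Q)\partial v$ defines a linear rule, and $Tf=\sum_is_i'\,UB_i$. The triangle inequality gives

$$w_p(Tf)\le\sum_{i\in G}\|s'_i\|_p\,|UB_i|_1 .$$

By (8), some realization of $U$ makes this at most $C(\log n)\,w_p(s')$. Lemma 4.2 and (2) complete the proof. ■

### 5.2 Sharpness: A net of cables

**Theorem 5.2** (Lower bound on the advantage). *Let $p=1$ or $p=\infty$. For every sufficiently large $n$ there are $n$ unsupported terminals and a load $f$ with finitely many values such that*

$$W_p^{\rm bar}\ge c_0(\log n)\,W_p^0>0 .$$

*For $p=1$, the value $W_1^0=W_1^{\rm cab}$ is attained by a plane net of equal cables.*

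**Proof.** Take an equilateral triangular lattice with unit edges in a plane through the origin, and let $R=2^K$ be large. The terminals are the lattice points within distance $4R$ of the origin; intermediate values of $n$ are obtained by adding unloaded terminals. Let $j$ run over the $m$ lattice edges between terminals, and let $o_j$ be the midpoint of edge $j$. Both $m$ and $n$ are of order $R^2$.

We claim that every linear map $T$ with $\partial Th=h$ on $V$ satisfies

$$\sum_j|TB_j|_1\ge c_0\,mK.\tag{11}$$

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|y|\le1$ and $0$ for $|y|\ge2$. Put

$$\ell(y):=\sum_{k=0}^{K-1}\chi(2^{-k}y).$$

Then $\ell=K$ for $|y|\le1$, $\ell=0$ for $|y|\ge R$, and

$$(1+|y|)|\nabla\ell|+|y|^2|\nabla^2\ell|\le C,\qquad|y|\,\ell(y)\le2R.\tag{12}$$

Define $\psi_j(a):=\chi(a/R)\,\ell(o_j-a)$. We show that, up to bounded errors, $\psi_j(a)$ is both a strain as a function of $a$ and a self-stress of the lattice as a function of $j$.

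For the first property, let $u_j(a):=\psi_j(a)(a-o_j)$. By (12), $|\nabla u_j-\psi_jI|\le C$. Writing $\bar\psi_j(i)$ for the mean of $\psi_j$ along an arbitrary member $i$, we get

$$|\langle B_i,u_j\rangle-\bar\psi_j(i)|\le C.\tag{13}$$

Furthermore, $\langle B_j,u_j\rangle$ is the average of the values of $\psi_j$ at the two ends of edge $j$. It is nonnegative, and it equals $K$ if $|o_j|\le R-1$. Thus

$$\sum_j\langle B_j,u_j\rangle\ge c_0\,mK.\tag{14}$$

For the second property, consider the hexagon around a lattice point $y$. The state $\omega^y$ that equals $1$ on its six sides and $-1$ on its six spokes has $\partial\omega^y=0$. For fixed $a\in\mathbb R^d$, set

$$\Psi(y):=\chi(a/R)\,|y-a|^2\,\ell(y-a),\qquad\zeta(a):=\sum_y\Psi(y)\,\omega^y .$$

Since $\Psi(y)=0$ for $|y|\ge3R$, only edges between terminals occur, and

$$\sum_j\zeta_j(a)B_j=0.\tag{15}$$

Let $y_1,y_2$ be the ends of edge $j$, and let $y_3,y_4$ be the remaining vertices of the two adjacent triangles. Then

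$$\zeta_j(a)=\Psi(y_3)+\Psi(y_4)-\Psi(y_1)-\Psi(y_2).$$

The pairs $y_3,y_4$ and $y_1,y_2$ are symmetric about $o_j$, at distances $\sqrt3/2$ and $1/2$, respectively. By (12), $|\nabla^2\Psi(y)-2\psi_j(a)I|\le C$ for $|y-o_j|\le1$. Since $2(\frac34-\frac14)=1$, Taylor's formula yields

$$|\zeta_j(a)-\psi_j(a)|\le C.\tag{16}$$

Let $\bar\zeta_j(i)$ be the mean of $\zeta_j$ along the member $i$. Averaging (15) and applying $T$ gives $\sum_j\bar\zeta_j(i)(TB_j)_i=0$ for every $i$. Since $\partial TB_j=B_j$, it follows from (13) and (16) that

$$\sum_j\langle B_j,u_j\rangle=\sum_{i,j}(TB_j)_i\big(\langle B_i,u_j\rangle-\bar\zeta_j(i)\big)\le C\sum_j|TB_j|_1 .$$

With (14), this proves (11).

For $p=1$, let $f=B_j$ with $j$ uniformly distributed, so that a random pair of neighboring joints is pulled apart. Lemma 4.2 and (11) give $W_1^{\rm bar}\ge c_0K$.

Now make every edge a cable of volume $1/m$ without slack. In a nonnegative state, each extreme point of the convex hull of the stressed cables must be loaded, since the tensions there cannot cancel. Under the load $B_j$, only cable $j$ is therefore stressed, with $s_j=1$. The net is feasible and has weight $1$. It is optimal, because $M(B_j)\ge1$ by (1).

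For $p=\infty$, let $f=\sum_j\epsilon_jB_j$ with independent symmetric signs $\epsilon_j$. A linear rule costs exactly $\sum_j|TB_j|_1$, so $W_\infty^{\rm bar}\ge c_0mK$. On the other hand, $0<W^{\rm st}_\infty\le m$, and Theorem 4.2 gives $W^0_\infty\le\frac{3\sqrt3}2m$. ■

### 5.3 Two cases in which the advantage is small

Let $\Lambda_D$ be the least number such that every $D$-dimensional subspace of every real space $\ell_\infty^K$ is the range of a projection of norm at most $\Lambda_D$. It is known that $\Lambda_D\le\sqrt D$ [KaS71] and that $\Lambda_2=4/3$ [ChL10].

**Theorem 5.3** (Mean square stresses and few load parameters). *For arbitrary supports the following hold.*

*(a) $W_2^{\rm bar}=W_2^{\rm cab}$.*

*(b) If $f$ takes its values in a $D$-dimensional subspace of $V$, then $W_1^{\rm bar}\le\Lambda_DW_1^{\rm cab}$. For $D=2$, the constant $4/3$ is best possible.*

**Proof.** (a) Given a rule $s$, project each $s_i$ orthogonally in $L^2(P)$ onto the space of linear functionals of $f$. This does not increase the cost. It preserves the equilibrium equations, since they are linear in $(s,f)$. The result is a linear rule, so Lemma 4.2 and (2) apply.

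(b) Choose $h^k$ and $v^k$ as in the proof of Lemma 4.1, but within the given subspace, and put $A\lambda:=\sum_k\lambda_kh^k$. Let $Q$ be a projection of $\ell_\infty^K$ onto $(\ker A)^\perp$ of norm at most $\Lambda_D$. Then $Q^T$ has kernel $\ker A$, and $AQ^T=A$. Hence

$$T(A\lambda):=\sum_k(Q^T\lambda)_kv^k$$

defines a linear rule, with $|Th|_1\le(1+\varepsilon)\Lambda_DM(h)$. Taking expectations proves the inequality. The first load in Section 4.5 has $D=2$ and shows that $4/3$ is attained. ■

## 6 Concluding remarks and further research

In free layout, the only obstacle between elastic design and the static bound is linear superposition, and cables of arbitrarily small total volume remove it. The benefit depends on the stress criterion. It is absent for mean square stresses, but it can be of order $\log n$ in both models of [PaP02].

The results concern infimal weights, and we do not claim that these are attained in general. The auxiliary trusses of Section 3 may need many members, and their displacements and slacks may be very large compared with the elastic elongations. Bounds on these quantities would lead to a different problem. The cable net of Theorem 5.2 uses neither auxiliary trusses nor slack.

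Several questions remain open. We do not know whether the factor $1+\sqrt r$ in Theorem 5.1 is needed, or whether the advantage can be unbounded for $1<p<\infty$, $p\ne2$. The best constant in Theorem 4.2 exceeds one by Section 4.5, but its value is unknown. Finally, for a centered Gaussian load every linear rule has $w_1=\sqrt{2/\pi}\,w_2$, so that $W_1^{\rm bar}=\sqrt{2/\pi}\,W_2^{\rm st}$. It would be of interest to know whether the advantage of cables is bounded for such loads.
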